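# Limited-angle CT reconstruction under fan beam and parallel beam: a sharp comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a limited-angle fan-beam scan is more ill-posed than a parallel-beam scan over the same range, and by how much. We consider images in a disk that take values in a box $[0,d]$ and have total variation at most $T$. We prove that the smallest worst-case squared error of any reconstruction method at noise level $\varepsilon$ is asymptotic to $\frac\pi4\Lambda Td/\log(1/\varepsilon)$. The constant $\Lambda$ is an elementary function of the scanning range and the source distance, and the formula covers every range below the short scan. It shows that fan beam is strictly worse than parallel beam. For example, a $150^\circ$ fan-beam scan from four object radii is worth a $141^\circ$ parallel-beam scan.

## 1. Introduction

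In many applications of x-ray computed tomography (CT), the source can only travel along a short arc. The resulting limited-angle problem is severely ill-posed, and it is usually regularized by the total variation (TV) [16] or a related penalty. Wang, Tao, Nagy, and Lou [19] combined the $L_1/L_2$ ratio of the gradient with a box constraint. They compared it with box-constrained TV by the root mean squared error (RMSE), using the ranges $90^\circ$ and $150^\circ$ under both parallel beam and fan beam. Along the way they asserted that fan beam is the more ill-posed geometry at equal range, on the ground that a complete scan takes $360^\circ$ instead of $180^\circ$.

This assertion is not obvious. A fan-beam scan is already complete at $180^\circ$ plus the fan angle. Moreover, the usual measure of difficulty is the set of visible edge directions [14], and a fan-beam scan sees more directions on the near side of the object and fewer on the far side. For short arcs the two effects cancel exactly on average (Remark 3.3). A comparison therefore needs the leading constant in the stability estimate.

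For parallel beam, Davison [2] and Louis [9] obtained the singular value decomposition from Slepian's discrete prolate sequences [17]. Hohmann and Holzmann [5] used it to derive exact minimax constants in a white-noise sequence model. For more general restricted data, Caro, Dos Santos Ferreira, and Ruiz [1] proved logarithmic stability, and Koch, Rüland, and Salo [7] showed that a logarithm is unavoidable. Sharp logarithmic exponents for restricted projections of measures are studied in [21]. For fan beam, Noo et al. [12] gave a stable inversion inside the convex hull of the source arc. We are not aware of a published sharp constant for limited-angle fan beam, or for a TV class in either geometry.

This work makes three contributions:

1. We determine the optimal RMSE under TV and box constraints, including its leading constant, for every source distance and every incomplete range.
2. We prove the assertion of [19] in this sense, and we convert each fan-beam range into an equivalent parallel-beam range.
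3. We identify the locations and frequencies that a fan-beam scan loses at a given noise level. This includes long arcs whose chord cuts the object, a regime with no parallel-beam counterpart.

Section 2 describes the setting and Section 3 states the results. Section 4 derives the main theorem from four lemmas, which are proved in the Appendix. Numerical values are given in Section 5 and conclusions in Section 6.

## 2. Preliminaries

Let $D$ be the open unit disk and $\hat u(\xi)=\int u(x)e^{-ix\cdot\xi}dx$. We write $e_\beta=(\cos\beta,\sin\beta)$, $\omega=e_\phi$, and $\omega^\perp=e_{\phi+\pi/2}$. The integral of $u$ over the line $\{x\cdot\omega=s\}$ is $Ru(\phi,s)$. The symbol $O(h^\infty)$ means $O(h^N)$ for every $N$ as $h\to0$.

### 2.1. Scanning geometry

Let $\rho\in[0,1)$ be the ratio of the object radius to the source radius. The source visits the points $-e_\beta/\rho$ with $|\beta|\le\theta/2$. A line is *measured* if

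$$L_\beta:=\rho s+\cos(\phi-\beta)=0\quad\text{for some }|\beta|\le\theta/2. \tag{2.1}$$

The value $\rho=0$ gives parallel beam. Put $a=\cos(\theta/2)$ and $b=\sin(\theta/2)$. We always assume that the scan is incomplete:

**A1:** $0<\theta<\theta_{\rm s}:=\pi+2\arcsin\rho$, so that $b>0$ and $a+\rho>0$.

For $\rho>0$, the line $\{a+\rho x_1=0\}$ joins the ends of the source arc, and we call it the *chord*. Let $Au$ be the restriction of $Ru$ to the measured lines, with the $L^2(d\phi\,ds)$ norm. Detector weights that are bounded above and below do not affect our results.

### 2.2. Total variation and box constraint

Let $\|\nabla u\|_1$ be the isotropic TV of $u$ on $\mathbb R^2$. For $T,d>0$, define

$$\mathcal U=\{u:\ \operatorname{supp}u\subset\bar D,\ \ 0\le u\le d,\ \ \|\nabla u\|_1\le T\}.$$

The optimal recovery error [10] is

$$\mathcal E(\varepsilon)=\inf_\Phi\ \sup\{\|\Phi(f)-u\|_{L^2(D)}:\ u\in\mathcal U,\ \|Au-f\|\le\varepsilon\},$$

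where $\Phi$ ranges over all maps from data to images.

## 3. The main results

### 3.1. Optimal error

Define

$$\kappa=\int_0^1\frac{dt}{\sqrt{b^2+(a^2-\rho^2)t^2}},\qquad \Lambda(\rho,\theta)=\kappa\max_{0\le r\le1}(a+\rho r)\sqrt{1-r^2}. \tag{3.1}$$

The maximum is attained at $r_*=2\rho/(a+\sqrt{a^2+8\rho^2})$. With $\mu=|a^2-\rho^2|^{1/2}$, we have

$$\kappa=\begin{cases}\mu^{-1}\operatorname{arsinh}(\mu/b),&a>\rho,\\ 1/b,&a=\rho,\\ \mu^{-1}\arcsin(\mu/b),&a<\rho.\end{cases}$$

**Theorem 3.1** (optimal error). *Under Assumption A1,*

$$\lim_{\varepsilon\to0}\ \mathcal E(\varepsilon)^2\log\frac1\varepsilon=\frac\pi4\,\Lambda(\rho,\theta)\,T\,d.$$

The lower bound applies to every method, including the $L_1/L_2$ minimization. Any element of $\mathcal U$ that fits the data within $\varepsilon$ has error at most $2\mathcal E(\varepsilon)$, by the triangle inequality. This includes the minimizer of TV under the support, box, and data constraints.

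### 3.2. Fan beam versus parallel beam

For parallel beam, (3.1) gives $\Lambda(0,\theta)=\log\cot(\theta/4)$. Hence a fan-beam scan has asymptotically the same optimal error as a parallel-beam scan of range

$$\theta_{\rm eq}=4\arctan e^{-\Lambda(\rho,\theta)}.$$

**Theorem 3.2** (comparison).

(a) *For fixed $\theta<\pi$, the constant $\Lambda(\rho,\theta)$ is strictly increasing in $\rho$. In particular, $\theta_{\rm eq}<\theta$ for every $\rho>0$. As $\rho\to0$, we have $\theta_{\rm eq}=\theta-O(\rho^2)$.*

(b) *For fixed $\rho>0$ and $\theta\to0$, we have $\theta_{\rm eq}=\theta^{\,k(\rho)+o(1)}$ with $k(\rho)\ge1+\rho^2$.*

(c) *For fixed $\rho>0$ and $\theta\uparrow\theta_{\rm s}$,*

$$\Lambda(\rho,\theta)\sim(\rho^{-2}-1)^{1/4}\Big(\frac{\theta_{\rm s}-\theta}3\Big)^{3/2},$$

*whereas $\Lambda(0,\theta)\sim(\pi-\theta)/2$ as $\theta\uparrow\pi$.*

*Proof.* (a) The factor $\kappa$ is smooth and strictly increasing in $\rho^2$. The maximum in (3.1) is nondecreasing in $\rho$. It lies between $a$ and $ae^{\rho^2/(2a^2)}$, because $(a+\rho r)\sqrt{1-r^2}\le ae^{\rho r/a-r^2/2}$.

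(b) As $\theta\to0$, we have $\kappa\sim(1-\rho^2)^{-1/2}\log(1/\theta)$. Thus

$$k(\rho)=(1-\rho^2)^{-1/2}\max_r(1+\rho r)\sqrt{1-r^2},$$

and the choice $r=\rho$ gives the stated bound.

(c) Here $\kappa\to(1-\rho^2)^{-1/2}$ and $\delta:=a+\rho\sim\frac12\sqrt{1-\rho^2}\,(\theta_{\rm s}-\theta)$. With $r=1-y$, the maximum is asymptotic to $\max_y(\delta-\rho y)\sqrt{2y}=\rho^{-1/2}(2\delta/3)^{3/2}$. The last statement follows from the formula for $\Lambda(0,\theta)$. ∎

The ratio $180^\circ/360^\circ$ would suggest $\theta_{\rm eq}=\theta/2$. This rule is too pessimistic for distant sources by (a), and too optimistic for very short arcs by (b).

*Remark 3.3.* Identify $x$ with $x_1+ix_2$. The source arc subtends at $x$ the angle

$$\theta+\arg(1+\rho xe^{-i\theta/2})-\arg(1+\rho xe^{i\theta/2}).$$

This function is harmonic, so its mean over $D$ is $\theta$. When $a\ge\rho$, it is the measure of the visible edge directions at $x$. The two geometries then see the same total amount of singularities.

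## 4. Stability analysis

We set $h=1/\log(1/\varepsilon)$ and study oscillations at frequencies of order $1/h$. Given compact sets $X,\Xi\subset\mathbb R^2$, a *wave packet on $X\times\Xi$* is a family

$$\varphi_h(x)=\chi_h(x)e^{ix\cdot\xi_h/h},\qquad \operatorname{supp}\chi_h\subset X,\quad \xi_h\in\Xi,\quad \|\chi_h\|_{C^k}\le C_kh^{-k/2}\ \text{ for all }k.$$

A single function $G$ decides whether such a packet can be recovered. Put $\gamma=(a^2-\rho^2)/b^2>-1$ and

$$\begin{aligned}H(x,\xi)&=(1-|x|^2)\,\big((\rho x+e_{\theta/2})\cdot\xi\big)\,\big((\rho x+e_{-\theta/2})\cdot\xi\big),\\ M(x,\xi)&=(a+\rho x_1)^2\big(|\xi|^2-(x\cdot\xi)^2\big).\end{aligned}$$

For $x\in D$ with $a+\rho x_1>0$, define

$$G(x,\xi)=\frac1b\int_0^1\Big(H\,\frac{1+\gamma t^2}{1-t^2}-M\Big)_+^{1/2}\frac{dt}{1+\gamma t^2}. \tag{4.1}$$

Set $G=0$ for all other $x$. Note that $G(x,c\xi)=|c|G(x,\xi)$. The substitution $y^2=(1-t^2)/(1+\gamma t^2)$ gives

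$$\frac1b\int_0^1\Big(\frac{1+\gamma t^2}{1-t^2}-1\Big)^{1/2}\frac{dt}{1+\gamma t^2}=\frac1b\int_0^1\frac{dy}{\sqrt{1+\gamma y^2}}=\kappa. \tag{4.2}$$

The following lemmas hold under Assumption A1 and are proved in the Appendix.

**Lemma 4.1** (worst packet). *The function $G$ is jointly continuous in $(x,\xi,\rho,\theta)$. For every $x$ there is a unit vector $\nu$ such that $G(x,\xi)\le\Lambda|\nu\cdot\xi|$ for all $\xi$. At $x_*=(r_*,0)$, we have $G(x_*,e_0)=\Lambda$.*

**Lemma 4.2** (recoverable packets). *Let $\varphi_h$ be a wave packet on a set where $G<1$. Let $u_h$ be real and bounded in $L^2(D)$, with $\|Au_h\|\le2e^{-1/h}$. Then $\langle u_h,\varphi_h\rangle=O(h^\infty)$.*

**Lemma 4.3** (lost packets). *Let $\varphi_h$ be a wave packet on a set where $G>1$. For every $N$ and all small $h$, there is $u_h\in C^1_c(D)$ with*

$$\|u_h-\varphi_h\|_{C^1}\le h^N,\qquad\|Au_h\|\le h^Ne^{-1/h}.$$

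**Lemma 4.4** (high-frequency energy). *Let $\chi\in C_c^\infty(\mathbb R^2)$ be real and $|\nu|=1$. As $\lambda\to\infty$, uniformly for $u\in\mathcal U$,*

$$\frac1{4\pi^2}\int_{|\nu\cdot\xi|\ge\lambda}|\widehat{\chi u}|^2d\xi\le\frac{\pi d}{4\lambda}\int\chi^2|\nabla u|+o(1/\lambda).$$

*Proof of Theorem 3.1.* **Upper bound.** Fix $0<t<1/\Lambda$ and $t'>0$. By Lemma 4.1 and compactness, there are finitely many real cutoffs $\chi_j$ and unit vectors $\nu_j$ such that $\sum\chi_j^2=1$ on $\bar D$ and $G<1$ on $\operatorname{supp}\chi_j\times\Xi_j$, where

$$\Xi_j=\{\xi:\ |\nu_j\cdot\xi|\le t,\ |\nu_j^\perp\cdot\xi|\le t'\}.$$

Let $\Pi_j$ be the Fourier projection onto $\Xi_j/h$. Given $f$, choose any $v\in\mathcal U$ with $\|Av-f\|\le\varepsilon$, and set

$$\Phi(f)=\sum_j\chi_j\,\Pi_j(\chi_jv).$$

If $u$ is the true image, the Cauchy–Schwarz inequality and orthogonality give

$$\|u-\Phi(f)\|_{L^2(D)}^2\le\sum_j\|(1-\Pi_j)(\chi_ju)\|_2^2+\sum_j\|\Pi_j(\chi_j(u-v))\|_2^2.$$

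By Lemma 4.2, the Fourier transform of $\chi_j(u-v)$ is $O(h^\infty)$ on $\Xi_j/h$. This is uniform in $u$, $v$, and the frequency, since the lemma allows a nearly worst choice for each $h$. Thus the second sum is $O(h^\infty)$.

Applying Lemma 4.4 in the directions $\nu_j$ and $\nu_j^\perp$ bounds the first sum by

$$\frac\pi4\,Td\,h\Big(\frac1t+\frac1{t'}\Big)+o(h).$$

Let $t\uparrow1/\Lambda$ and $t'\to\infty$.

**Lower bound.** Fix $t>1/\Lambda$ and $\delta>0$. Take a Fejér mean of the square wave $\operatorname{sign}\sin$ and multiply it by a constant slightly below one. This gives a real trigonometric polynomial $q$ with

$$\operatorname{mean}q=0,\qquad\max|q|<1,\qquad\operatorname{mean}|q'|\le2/\pi,\qquad\operatorname{mean}q^2\ge1-\delta.$$

Choose $\chi\in C_c^\infty(\mathbb R^2)$ with $0\le\chi\le1$ and

$$(1-\delta)\frac{\pi T}{td}\le\int\chi^2\le\int\chi<\frac{\pi T}{td},$$

and let $\chi_h(x)=\chi((x-x_*)/\sqrt h)$.

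The function $\frac d2\chi_h(x)q(tx_1/h)$ is a finite sum of wave packets near $x_*$, with frequencies $\xi=nte_0$ for nonzero integers $n$. These satisfy $G(x_*,nte_0)\ge t\Lambda>1$. By Lemma 4.3, there is a real $v_h\in C_c^1(D)$ within $h^2$ of this function in $C^1$, with $\|Av_h\|\le\varepsilon$. Define

$$u^\pm=\tfrac d2\chi_h+h\mathbf 1_D\pm v_h.$$

For small $h$, we have $0\le u^\pm\le d$. Since $\|\nabla\chi_h\|_1=O(\sqrt h)$, averaging over the oscillation gives

$$\|\nabla u^\pm\|_1\le\frac{td}\pi\int\chi+o(1)<T,\qquad\|v_h\|_2^2\ge(1-\delta)^2\frac{\pi Td}{4t}\,h+o(h).$$

Both images belong to $\mathcal U$, and both fit the data $f=A(u^++u^-)/2$ within $\varepsilon$. Every method therefore errs by at least $\|v_h\|_2$ on one of them. Let $\delta\to0$ and $t\downarrow1/\Lambda$. ∎

*Remark 4.5.* The hardest pair consists of two complementary, nearly binary stripe patterns at $x_*$. For fan beam this point lies on the far side of the object. The theorem also holds for the anisotropic TV used in [19] when the scan is symmetric about a pixel axis. Indeed, that class is contained in $\mathcal U$, and $\|\partial_2u^\pm\|_1\to0$.

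## 5. Numerical results

Table 1 evaluates (3.1), including the two ranges tested in [19].

**Table 1.** The constant $\Lambda$, with the equivalent parallel-beam range in parentheses.

| range | parallel beam | fan beam, $\rho=1/4$ | fan beam, $\rho=1/2$ |
|---|---|---|---|
| $30^\circ$ | 2.028 | 2.129 ($27^\circ$) | 2.430 ($20^\circ$) |
| $90^\circ$ | 0.881 | 0.942 ($85^\circ$) | 1.096 ($74^\circ$) |
| $150^\circ$ | 0.265 | 0.344 ($141^\circ$) | 0.480 ($127^\circ$) |
| $180^\circ$ | complete | 0.126 ($166^\circ$) | 0.262 ($150^\circ$) |

At $150^\circ$ and $\rho=1/4$, the optimal RMSE of fan beam is asymptotically 14% larger than that of parallel beam. To match parallel beam at noise level $\varepsilon$, it needs a noise level of about $\varepsilon^{1.3}$. These are worst-case limits for continuously sampled angles. They do not predict the error on a particular phantom with finitely many views.

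## 6. Conclusions and future works

We determined the optimal error of limited-angle CT under TV and box constraints, and showed that fan beam is strictly more ill-posed than parallel beam at equal range. The proof gives no rate for the limit in Theorem 3.1, and it uses the circular shape of the support. Finitely many views, general convex supports, and cone-beam scans remain to be studied.

## Appendix A. Proofs

To prepare for the proofs, we represent an image by a holomorphic function of two variables. We then choose coordinates in which the missing lines form a strip, and construct a weight that is used in both Lemma 4.2 and Lemma 4.3.

**A holomorphic transform.** Let $U_n$ be the Chebyshev polynomials of the second kind. The singular value decomposition of the full Radon transform [8, 11] states that

$$\int_Du(x)U_n(x\cdot\omega)\,dx=\sum_{j+k=n}c_{jk}(u)e^{i(j-k)\phi}\qquad(j,k\ge0),$$

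where $c_{jk}(u)$ is the inner product of $u$ with a Zernike polynomial of degree $j+k$. These polynomials form an orthogonal basis of $L^2(D)$, and

$$\langle u,v\rangle=\frac1\pi\sum_{j,k}(j+k+1)\,c_{jk}(u)\overline{c_{jk}(v)}. \tag{A.1}$$

Define, on the unit bidisk,

$$P_u=\sum c_{jk}(u)z^j\zeta^k,\qquad z=e^{i(\psi+\phi)},\quad\zeta=e^{i(\psi-\phi)}.$$

A point $(\psi,\phi)$ of the torus $\mathbb T^2$ represents the line $(\phi,\cos\psi)$, which meets the unit circle at $z$ and $\bar\zeta$. Expanding $Ru(\phi,\cos\psi)$ in a sine series gives

$$Ru(\phi,\cos\psi)=\frac1{\pi i}\big(e^{i\psi}P_u(\psi,\phi)-e^{-i\psi}P_u(-\psi,\phi)\big),\qquad0<\psi<\pi. \tag{A.2}$$

For real $\phi$ and $\operatorname{Im}\psi>0$, the generating function of the $U_n$ gives

$$2e^{i\psi}P_u=\int_D\frac{u(x)\,dx}{\cos\psi-x\cdot\omega}. \tag{A.3}$$

By orthogonality and Jackson's approximation theorem, each $C^k$ norm of $P_u$ on the closed bidisk is bounded by a $C^{k'}$ norm of $u$.

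**Localization.** Let $f_h$ be a family of functions on a surface, bounded by a power of $1/h$. It is *negligible* at a covector $(y_0;\xi_0)$ if, in local coordinates, $\widehat{\chi f_h}(\xi/h)=O(h^\infty)$ uniformly near $\xi_0$ for some cutoff with $\chi(y_0)\ne0$. On $\mathbb R^2$, a Schwartz cutoff may be used. The family is *localized* in a compact set $\mathcal K$ if it is negligible off $\mathcal K$ and its local Fourier transforms are $O(h^N|\xi|^{-N})$ for large $|\xi|$ and all $N$.

We use three standard facts about this semiclassical wave front set [20, §8.4], [3, Appendix E]. Both notions are independent of coordinates. Differential operators preserve localization. If $f_h$ is localized in $\mathcal K$ and $f_h'$ is negligible on $\mathcal K$, then $\langle f_h,f_h'\rangle=O(h^\infty)$.

For $x\in D$ and $\xi\ne0$, put $\omega=-\xi/|\xi|$ and write $x=\omega\cos\psi+y\,\omega^\perp$ with $0<\psi<\pi$. Define the covector

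$$\mathcal C(x,\xi)=(\psi,\phi;\ |\xi|\sin\psi,\ |\xi|y).$$

**Lemma A.1.** *If $\varphi_h$ is a wave packet on $X\times\Xi$ with $X\subset D$ and $0\notin\Xi$, then $P_{\varphi_h}|_{\mathbb T^2}$ is localized in $\mathcal C(X\times\Xi)$.*

*Proof.* Near $\cos\psi=\pm1$, the kernel in (A.3) is smooth on $X$, so $P_{\varphi_h}$ and its derivatives are $O(h^\infty)$. For $0<\psi<\pi$,

$$2e^{i\psi}P_{\varphi_h}=\frac ih\int_0^\infty\!\!\int e^{\frac ih[r(x\cdot\omega-\cos\psi)+x\cdot\xi_h]}\chi_h(x)\,dx\,dr.$$

Integration by parts in $x$ lets us restrict $r$ to a compact subset of $(0,\infty)$. The phase is stationary in $(x,r)$ exactly when $r\omega=-\xi_h$ and $x\cdot\omega=\cos\psi$. Its $(\psi,\phi)$-gradient there is $|\xi_h|(\sin\psi,y)$. Away from these covectors, the local Fourier transform is a nonstationary integral, and each integration by parts gains $\sqrt h$. For a large dual variable, each integration by parts in $(\psi,\phi)$ gains $h$ divided by its length. ∎

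**Adapted coordinates.** Put

$$w_\pm=a+\rho\cos(\psi\pm\phi),\qquad p=\rho\cos\psi+a\cos\phi,\qquad\mathcal L=L_{\theta/2}L_{-\theta/2}=p^2-b^2\sin^2\phi.$$

Thus $w_\pm$ are the values of $a+\rho x_1$ at the two points where the line meets the unit circle. Direct expansion gives

$$w_+w_-=p^2+(a^2-\rho^2)\sin^2\phi=\mathcal L+(1-\rho^2)\sin^2\phi, \tag{A.4}$$

$$(\sin\psi+y)w_++(\sin\psi-y)w_-=2(a+\rho x_1)\sin\psi, \tag{A.5}$$

$$H=|\xi|^2(\sin^2\psi-y^2)\mathcal L,\qquad M=|\xi|^2(a+\rho x_1)^2\sin^2\psi. \tag{A.6}$$

We distinguish two cases. The value $a=\rho$ will be removed by perturbation.

- Case I, $a>\rho$: set $(\operatorname{sn},\operatorname{tn},Y)=(\sin,\tan,\infty)$.
- Case II, $|a|<\rho$: set $(\operatorname{sn},\operatorname{tn},Y)=(\sinh,\tanh,\pi)$.

Define $(\sigma,\tau)$ and the tube $\Omega$ by

$$\operatorname{tn}\frac{\sigma\pm\tau}2=\frac\mu{a+\rho}\tan\frac{\psi\pm\phi}2,\qquad\Omega=\{0<\operatorname{Im}(\sigma\pm\tau)<Y\}. \tag{A.7}$$

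Since $\tan\frac{\psi+\phi}2=i\frac{1-z}{1+z}$, and likewise for $\zeta$, this maps $\Omega$ holomorphically into the bidisk and extends continuously to $\bar\Omega$.

In Case I, the map covers the bidisk with one point removed from each factor. Its periods form the lattice $\{\sigma\pm\tau\in2\pi\mathbb Z\}$, and $\mathbb R^2$ covers $\mathbb T^2$. This is the classical projective change that sends the chord to infinity; cf. [13].

In Case II, the map is biholomorphic. The edge $\mathbb R^2$ corresponds to $\{w_+>0,\ w_->0\}$. The three other edges, on which $\operatorname{Im}(\sigma\pm\tau)\in\{0,\pi\}$, correspond to the other sign patterns of $w_\pm$.

Let $\alpha>0$ be the smallest solution of $\operatorname{tn}\alpha=\mu/b$, and define

$$V(\tau)=1-\frac{\operatorname{sn}^2\tau}{\operatorname{sn}^2\alpha},\qquad S(m,\lambda)=\int_0^\alpha\Big(\frac{\lambda^2}{V(\tau)}-m^2\Big)_+^{1/2}d\tau.$$

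**Lemma A.2.**

(a) *The unmeasured points of $\mathbb T^2$ are exactly the images of the real $(\sigma,\tau)$ with $V(\tau)>0$. A point outside the image of $\mathbb R^2$ is interior to the measured set, unless its line is the chord.*

(b) *If $\mathcal C(x,\xi)$ lies over the image of $\mathbb R^2$, its new coordinates $(\sigma,\tau;m,l)$ satisfy $m>|l|$ and*

$$G(x,\xi)=S(m,\lambda),\qquad\lambda^2=(m^2-l^2)V(\tau)_+.$$

(c) *We have $S(m,m)=gm$, where $g=\mu\kappa$.*

*Proof.* The subtraction formula gives $\operatorname{tn}\tau=\mu\sin\phi/p$. By (A.4), $\operatorname{sn}^2\tau=\mu^2\sin^2\phi/(w_+w_-)$. Also $\operatorname{sn}^2\alpha=\mu^2/(1-\rho^2)$. Hence $V=\mathcal L/(w_+w_-)$.

(a) A line with $\mathcal L\le0$ is measured, by the intermediate value theorem. So is a line with $\min w_\pm<0$, because it enters the region between the arc and its chord. If $\min w_\pm=0$, then (A.4) gives $\mathcal L<0$ unless the line is the chord.

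Finally, suppose that a line with $w_\pm>0$ and $\mathcal L>0$ is measured. The zeros of $\beta\mapsto L_\beta$ are simple, so two of them lie in $(-\theta/2,\theta/2)$. For $\rho=0$, this contradicts $\theta<\pi$. For $\rho>0$, both intersections of the line with the source circle lie on the arc, which forces $w_\pm<0$.

(b), (c) Differentiating (A.7) gives $d(\psi\pm\phi)=(w_\pm/\mu)\,d(\sigma\pm\tau)$. Therefore

$$m\pm l=|\xi|(\sin\psi\pm y)\,w_\pm/\mu>0.$$

By (A.5) and (A.6), $\mu^2m^2=M$ and $\mu^2(m^2-l^2)V=H$. In the integral $S$, substitute $\operatorname{tn}\tau=t\operatorname{tn}\alpha$. Then $V=(1-t^2)/(1+\gamma t^2)$ and $d\tau=\mu\,dt/(b(1+\gamma t^2))$. This gives (4.1), and (4.2) gives (c). ∎

**A weight.** For $\rho=0$, the next function is the WKB phase of Slepian's differential equation [17]. We use only its potential-theoretic properties.

**Lemma A.3.** *Let $0<\lambda\le m$ and $S=S(m,\lambda)$. Let $I_0=\{V\ge\lambda^2/m^2\}$ and $I_1=\{V\le0\}$, as subsets of $\mathbb R$. There is a continuous subharmonic function $W=W_{m,\lambda}$ on $|\operatorname{Im}\tau|<Y$ with the following properties.*

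(a) *$W=0$ on $I_0$, $W<0$ on $\mathbb R\setminus I_0$, and $W=-S$ on $I_1$.*

(b) *$W$ is harmonic off $I_0\cup I_1$. If $\lambda=m$, it is harmonic off $I_1$.*

(c) *On $|\operatorname{Im}\tau|\le Y/2$, the function $W-m|\operatorname{Im}\tau|$ is bounded and nonpositive. In Case II, it equals $-S$ on $|\operatorname{Im}\tau|=\pi/2$.*

(d) *$|W(\tau)-W(\tau')|\le C|\tau-\tau'|^{1/2}$ whenever $|\operatorname{Im}\tau|\le Y/2$ and $|\tau-\tau'|\le1$.*

(e) *As $\tau\to\tau_0\in I_0$,*

$$W(\tau)=W(\operatorname{Re}\tau)+\Big(\sqrt{m^2-\lambda^2/V(\tau_0)}+o(1)\Big)|\operatorname{Im}\tau|.$$

*Proof.* On $0<\operatorname{Im}\tau<Y$, the function $V$ omits $[0,1]$. Hence the principal root $Q=(m^2-\lambda^2/V)^{1/2}$ is holomorphic there, and $\operatorname{Re}Q>0$. It extends continuously to $\mathbb R$, apart from inverse square-root singularities at the simple zeros of $V$. Define

$$W(\tau)=\operatorname{Im}\int_0^\tau Q\quad(\operatorname{Im}\tau\ge0),\qquad W(\bar\tau)=W(\tau).$$

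The boundary value of $Q$ is real on $I_0\cup I_1$. On $(0,\alpha)\setminus I_0$, it equals $-i|Q|$, because $V'<0$. By symmetry $W$ is even on $\mathbb R$, and in Case I it is $\pi$-periodic. This proves (a).

In the upper half-strip, the vertical derivative of $W$ is $\operatorname{Re}Q$. This gives (e). It also shows that $\Delta W$ is the measure $2\operatorname{Re}Q\,d\tau$ on $\mathbb R$, which gives subharmonicity and (b).

The difference $Q-m$ decays exponentially as $\operatorname{Im}\tau\to\infty$ in Case I, and as $|\operatorname{Re}\tau|\to\infty$ in Case II. This gives (d) and the boundedness in (c). In Case II, $Q$ is real on $\operatorname{Im}\tau=\pi/2$, so $W$ is constant on that line. Letting $\operatorname{Re}\tau\to\infty$ identifies the constant as $m\pi/2-S$. The sign in (c) now follows from the maximum principle. ∎

### A.1. Proof of Lemma 4.1

Equations (A.4)–(A.6) and the inequality $4st\le(s+t)^2$ give $H\le M$ for $x\in D$, also when $a=\rho$. By (4.1) and (4.2), on the set $\{x\in D:\ a+\rho x_1>0\}$ we have

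$$G\le\kappa\sqrt{H_+},\quad\text{with equality when }H=M. \tag{A.8}$$

On the boundary of this set, $H_+=0$. Continuity therefore follows from dominated convergence. At $(x_*,e_0)$, we have $H=M=(1-r_*^2)(a+\rho r_*)^2$, so $G=\Lambda$.

For the remaining bound, we may assume that $x\in D$ and $n_1:=a+\rho x_1>0$. Put $n=a+\rho|x|$. Then $H=(1-|x|^2)B(\xi)$, where

$$B(\xi)=(n_1\xi_1+\rho x_2\xi_2)^2-b^2\xi_2^2.$$

By the Cauchy–Schwarz inequality, $B(\xi)\le n^2|\xi|^2$ provided that

$$\frac{n_1^2}{n^2}+\frac{\rho^2x_2^2}{n^2+b^2}\le1.$$

Since $\rho^2x_2^2=(n-n_1)(n+n_1-2a)$, this follows from $-2an^2\le b^2(n+n_1)$. The latter is clear for $a\ge0$. For $a<0$, it holds because $-2an\le(1-a)(1+a)=b^2$.

The form $B$ is a product of two linear forms, so its smaller eigenvalue is nonpositive. If $\nu$ is a unit eigenvector for the larger one, then $B(\xi)\le n^2(\nu\cdot\xi)^2$. Now (A.8) and (3.1) give $G\le\Lambda|\nu\cdot\xi|$. ∎

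### A.2. Proof of Lemma 4.2

*Step 1: reductions.* By compactness and a partition of unity, we may take $X\times\Xi$ to be a small neighborhood of a point $(x_0,\xi_0)$ with $x_0\in\bar D$.

Enlarge the disk slightly, rescale it to unit size, and decrease $\theta$ slightly. By Lemma 4.1, the inequality $G<1$ persists. We can thus arrange that $a\ne\rho$, that $X\subset D$ avoids the chord, and that the $u_h$ are supported in a fixed compact subset of $D$. Moreover, $Ru_h$ is now $O(e^{-1/h})$ in $L^2$ on a neighborhood of the measured lines with $|s|\le1$.

Fix $N$ and convolve $u_h$ with a mollifier of radius $h^{N+1}$. This changes $\langle u_h,\varphi_h\rangle$ by $O(h^N)$. It mollifies $Ru_h$ in $s$, so the data bound persists. All $C^k$ norms of $u_h$, $Ru_h$, and $P:=P_{u_h}$ are now bounded by powers of $1/h$. The interpolation inequality

$$\|f\|_\infty\le C_k\|f\|_{L^2}^{1-1/k}\|f\|_{C^k}^{1/k}\qquad(k\ge2),$$

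valid in dimensions one and two, gives $|Ru_h|\le e^{-(1-o(1))/h}$ on the measured lines.

*Step 2: the data control $P$.* This step is a form of the Hilbert transform identity of [4]. On $\mathbb T^2$, the equation $L_\beta=0$ reads

$$\zeta=\zeta_\beta(z):=-\frac{\rho+e^{-i\beta}z}{n(z)},\qquad n(z)=e^{i\beta}+\rho z.$$

The map $\zeta_\beta$ is an automorphism of the unit disk. For $|z|=1$, we have $e^{i\psi}=\pm iz|n|/n$ on its graph. Since $u_h$ is real, (A.2) gives $|Ru_h|=\frac2\pi|\operatorname{Im}(e^{i\psi}P)|$. Hence

$$|Ru_h|=\frac2\pi|n|\,|\operatorname{Re}f_\beta|,\qquad f_\beta(z)=\frac{zP(z,\zeta_\beta(z))}{n(z)}.$$

The function $f_\beta$ is holomorphic and vanishes at $0$, so $\|f_\beta\|_2=\sqrt2\|\operatorname{Re}f_\beta\|_2$ on the circle. Interpolating again gives $|P|\le e^{-(1-o(1))/h}$ on the measured set.

Multiply $u_h$ by a power of $h$. Multiply both $h$ and $\xi_h$ by a fixed constant slightly above one, keeping $G<1$. We may then assume that

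$$|P|\le1\ \text{on the bidisk},\qquad|P|\le e^{-1/h}\ \text{on the measured set}. \tag{A.9}$$

It suffices to prove the lemma under (A.9), since the neighborhoods used below do not depend on $N$.

*Step 3: the case $\xi_0=0$.* The measured set has positive measure. Poisson's inequality for $\log|P|$ therefore gives $|P|\le e^{-2c/h}$ for $|z|,|\zeta|\le1/2$, where $c>0$ depends only on the geometry. By Cauchy's estimates, $|c_{jk}(u_h)|\le e^{-c/h}$ for $j+k\le c/h$. So the projection of $u_h$ onto polynomials of degree at most $c/h$ is $O(h^\infty)$.

If $|\xi_h|\le c/20$, then $\varphi_h$ is within $O(h^\infty)$ of such a polynomial on $D$. To see this, approximate the exponential by Taylor's theorem and $\chi_h$ by Jackson's theorem, each with degree $\lfloor c/(2h)\rfloor$. This settles the case.

*Step 4: the case $\xi_0\ne0$.* By (A.1), $\langle u_h,\varphi_h\rangle$ is a constant multiple of $\langle P,(1-i\partial_\psi)P_{\varphi_h}\rangle_{\mathbb T^2}$. By Lemma A.1, it suffices to show that $P$ is negligible at every point of $\mathcal C(X\times\Xi)$. Outside the image of $\mathbb R^2$, this follows from Lemma A.2(a) and (A.9).

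Consider therefore a point $(\sigma_0,\tau_0;m_0,l_0)$. Put $\lambda_0^2=(m_0^2-l_0^2)V(\tau_0)_+$, so that $S(m_0,\lambda_0)<1$. Choose $\chi_1$ with $\hat\chi_1\in C_c^\infty(-1,1)$ and $\chi_1(\sigma_0)\ne0$. Regard $P$ as a function on $\bar\Omega$, and define

$$f(\tau)=\int_{\operatorname{Im}\sigma=|\operatorname{Im}\tau|}P(\sigma,\tau)\chi_1(\sigma)e^{-im\sigma/h}\,d\sigma.$$

The contour can be moved to any height between $|\operatorname{Im}\tau|$ and $Y-|\operatorname{Im}\tau|$. Hence $f$ is holomorphic on $|\operatorname{Im}\tau|<Y/2$ and continuous on the closure.

Fix $m_1>m_0$. For $m$ near $m_0$ and small $h$, we have $|f|\le Ce^{m_1|\operatorname{Im}\tau|/h}$. By (A.9), this bound gains a factor $e^{-1/h}$ on $I_1$, and in Case II also on $|\operatorname{Im}\tau|=\pi/2$.

Let $W=W_{m_1,\lambda}$. The function $h\log|f/C|-W$ is bounded above, and it is subharmonic wherever $W$ is harmonic. By the extended maximum principle [15, Theorem 3.6.9], it is at most the supremum of its values at finite boundary points. We apply this in two ways.

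Suppose first that $gm_0<1$. Choose $m_1$ with $gm_1<1$ and take $\lambda=m_1$. Lemma A.3(a)–(c) gives

$$|f|\le Ce^{(W+gm_1-1)/h},$$

so $f$ is exponentially small on $\mathbb R$.

Suppose next that $gm_0\ge1$. Then $\lambda_0<m_0$ by Lemma A.2(c). Choose $\lambda\in(\lambda_0,m_0)$ with $S(m_0,\lambda)<1$, and then $m_1>m_0$ with

$$(m_1^2-l_0^2)V(\tau_0)<\lambda^2.$$

Since $S(m_1,\lambda)<1$, we obtain $|f|\le Ce^{W/h}$. If $\tau_0\notin I_0$, then $f$ is exponentially small near $\tau_0$.

If $\tau_0\in I_0$, Lemma A.3(e) gives $W\le(|l_0|-2\delta)|\operatorname{Im}\tau|$ on a disk about $\tau_0$, for some $\delta>0$. For $|l-l_0|<\delta$, it follows that

$$|f(\tau)e^{-il\tau/h}|\le Ce^{-\delta|\operatorname{Im}\tau|/h}$$

on the half-disk where $l_0\operatorname{Im}\tau<0$. Take an almost analytic cutoff $\chi_2$ supported in the disk, so that $\bar\partial\chi_2=O(|\operatorname{Im}\tau|^k)$ for every $k$, with $\chi_2(\tau_0)=1$. Stokes' formula on the half-disk gives

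$$\int_{\mathbb R}\chi_2(\tau)f(\tau)e^{-il\tau/h}d\tau=O(h^\infty).$$

In every case this last estimate holds uniformly for $(m,l)$ near $(m_0,l_0)$. Thus $P$ is negligible at the given point. ∎

### A.3. Proof of Lemma 4.3

*Step 1: reductions.* Again we may take $X\times\Xi$ to be a small neighborhood of a point $(x_0,\xi_0)$. Since $G>0$ there, we have $x_0\in D$, $\xi_0\ne0$, and $\mathcal L>0$. Then (A.4) and (A.5) give $w_\pm>0$.

Shrink the disk slightly, rescale it to unit size, and increase $\theta$ slightly. We can keep A1 and $G>1$, and arrange that $a\ne\rho$. In this new geometry we will construct a bounded holomorphic function $P_h$ on the bidisk such that, for some $S'>1$,

$$\|P_h-P_{\varphi_h}\|_{L^2(\mathbb T^2)}=O(h^\infty),\qquad|P_h|\le e^{-S'/h}\ \text{a.e. on the measured set}. \tag{A.10}$$

This implies the lemma. Let $v_n$ be the polynomial on $D$, extended by zero, whose transform is the $n$th Taylor polynomial of $P_h$. By (A.2), $Rv_n$ converges in $L^2$. The limit is within $O(h^\infty)$ of $R\varphi_h$ and is $O(e^{-S'/h})$ on the measured lines.

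Let $\eta_r$ be a mollifier of radius $r=h^{N+3}$. The projection-slice theorem gives $\|Rv\|_2^2=c\int|\hat v|^2|\xi|^{-1}d\xi$, and hence $\|v*\eta_r\|_{C^1}\le Cr^{-3}\|Rv\|_2$. So $u_h=\lim_n v_n*\eta_r$ exists in $C^1$, and

$$\|u_h-\varphi_h\|_{C^1}\le O(h^\infty)+Crh^{-2}.$$

For small $h$, the function $u_h$ has compact support in the original disk. The $r$-neighborhood of each originally measured line meeting that disk is measured in the new geometry. Therefore $\|Au_h\|=O(e^{-S'/h})$ for the original $A$.

*Step 2: an approximate solution.* Write $\mathcal C(x_0,\xi_0)=(\sigma_0,\tau_0;m_0,l_0)$ and $\lambda_0^2=(m_0^2-l_0^2)V(\tau_0)$. Then $S(m_0,\lambda_0)>1$. Choose $\lambda$ slightly below $\lambda_0$, and then $m_1$ slightly below $m_0$, so that

$$S:=S(m_1,\lambda)>1,\qquad m_1^2-\lambda^2/V(\tau_0)>l_0^2.$$

Let $W=W_{m_1,\lambda}$. The point $\tau_0$ is interior to $I_0$. By Lemma A.3(a) and (e), there are $0<\delta<(m_0-m_1)/2$ and a disk $U$ about $\tau_0$, of radius less than one, such that

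$$W\ge(|l_0|+2\delta)|\operatorname{Im}\tau|\quad\text{on }U. \tag{A.11}$$

Let $\chi_2$ be an almost analytic cutoff supported in $U$ and equal to one near $\tau_0$.

Cut $P_{\varphi_h}$ off smoothly near $(\sigma_0,\tau_0)$, obtaining a function $F_1$ on $\mathbb R^2$. Then cut its frequencies $(m,l)/h$ off smoothly to $|m-m_0|,|l-l_0|\le\delta$, obtaining an entire function $F_0$. If $X\times\Xi$ is small enough, Lemma A.1 shows that the first cutoff discards $O(h^\infty)$, and that

$$\chi_2F_0-F_1=O(h^\infty)(1+|\sigma|)^{-2}(1+|\tau|)^{-2}\quad\text{on }\mathbb R^2.$$

The Paley–Wiener estimate gives, for $\operatorname{Im}\sigma\ge0$ and some $N_0$,

$$|F_0|\le\frac{Ch^{-N_0}}{(1+|\sigma|)^2}\exp\frac{(|l_0|+\delta)|\operatorname{Im}\tau|-(m_1+\delta)\operatorname{Im}\sigma}h. \tag{A.12}$$

*Step 3: a holomorphic correction.* We use Hörmander's theorem [6, Theorem 4.4.2]. If $W$ is subharmonic on a plane domain, then $\bar\partial v=q$ has a solution with

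$$\int|v|^2e^{-2W/h}(1+|\tau|^2)^{-2}\le\int|q|^2e^{-2W/h},$$

whenever the right side is finite. The solution of least norm depends linearly on $q$.

Let $J(\tau)=\big(\sin(\tau-\tau_0)/(\tau-\tau_0)\big)^4$, which has no zero in $U$. On $|\operatorname{Im}\tau|<Y$, let $v_\sigma$ be the least-norm solution for

$$q_\sigma=F_0(\sigma,\cdot)\,\bar\partial\chi_2/J.$$

It depends holomorphically on $\sigma$, so

$$F=\chi_2F_0-Jv_\sigma$$

is holomorphic in both variables near $\bar\Omega$. By (A.11), (A.12), and the flatness of $\bar\partial\chi_2$,

$$|q_\sigma|e^{-W/h}\le O(h^\infty)(1+|\sigma|)^{-2}e^{-(m_1+\delta)\operatorname{Im}\sigma/h}.$$

To obtain a pointwise bound on $v_\sigma$, use the Cauchy–Pompeiu estimate

$$|v(\tau)|\le C\Big(h^{-2}\|v\|_{L^2(B)}+h^2\sup_B|\bar\partial v|\Big)$$

on the disk $B$ of radius $h^2$ about $\tau$. By Lemma A.3(d), $W/h$ varies by $O(1)$ on $B$. Also $|J|\le C(1+|\tau|)^{-4}e^{4|\operatorname{Im}\tau|}$. On $\bar\Omega$ we have $|\operatorname{Im}\tau|\le\operatorname{Im}\sigma$, so $e^{-\delta\operatorname{Im}\sigma/h}$ absorbs this exponential for small $h$. Consequently, on $\bar\Omega$,

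$$|Jv_\sigma|\le O(h^\infty)Z,\qquad|F|\le Ch^{-N_0}Z,\qquad Z=\frac{e^{(W(\tau)-m_1\operatorname{Im}\sigma)/h}}{(1+|\sigma|)^2(1+|\tau|)^2}.$$

By Lemma A.3, the exponent $W-m_1\operatorname{Im}\sigma$ is nonpositive on $\bar\Omega$. It equals $-S$ at real points with $V\le0$.

In Case II, the exponent also equals $-S$ on the two edges with $\operatorname{Im}\sigma=|\operatorname{Im}\tau|=\pi/2$. On the remaining edge, where $\operatorname{Im}\sigma=\pi$, it is at most $-\pi m_1\le-S$, because $S\le gm_1$ and $g=\arcsin(\mu/b)\le\pi/2$. So $P_h=F$ satisfies (A.10) for any $S'\in(1,S)$.

In Case I, let $P_h$ be the sum of the translates of $F$ over the period lattice. The decay of $Z$ makes this sum convergent and bounded. The translations preserve $\{V\le0\}$. The sum descends to the product of the punctured disks, and it extends to the bidisk by Riemann's removable singularity theorem. It again satisfies (A.10). ∎

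### A.4. Proof of Lemma 4.4

We use the classical kernel of Krein and Sz.-Nagy, which comes from the best $L^1$ approximation of the sign function by functions of exponential type; see [18]. It is an odd real function $K\in L^1(\mathbb R)$ with $\|K\|_1=\pi/2$ and

$$it\hat K(t)=\begin{cases}1-\frac{\pi t}2\cot\frac{\pi t}2,&|t|<1,\\ 1,&|t|\ge1.\end{cases}$$

In particular, $it\hat K(t)\ge0$.

By mollification we may assume that $u$ is smooth. Let $v=\chi u$ and

$$K_\lambda v(x)=\lambda^{-1}\int K(s)\,v(x-s\nu/\lambda)\,ds.$$

By Plancherel's theorem, the left side of the lemma is at most

$$\langle v,K_\lambda\partial_\nu v\rangle=-\langle K_\lambda v,\chi\,\partial_\nu u\rangle-\langle K_\lambda v,u\,\partial_\nu\chi\rangle. \tag{A.13}$$

Put $\delta_\lambda=\int|K(s)|\min(1,|s|/\lambda)\,ds$, which tends to zero. Since $K$ has mean zero and $|u-d/2|\le d/2$,

$$|K_\lambda v|\le|\chi|\,|K_\lambda(u-d/2)|+\frac{C\delta_\lambda}\lambda\le\frac{\pi d}{4\lambda}|\chi|+\frac{C\delta_\lambda}\lambda.$$

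This bounds the first term of (A.13) as required.

The functions $v$ have uniformly bounded $L^1$ norm and TV. Hence $\|v(\cdot-s\nu/\lambda)-v\|_1\le C\min(1,|s|/\lambda)$, and so $\|K_\lambda v\|_1\le C\delta_\lambda/\lambda$. The second term of (A.13) is therefore $o(1/\lambda)$, uniformly on $\mathcal U$. ∎

## References

[1] P. Caro, D. Dos Santos Ferreira, and A. Ruiz, *Stability estimates for the Radon transform with restricted data and applications*, Adv. Math., 267 (2014), pp. 523–564.

[2] M. E. Davison, *The ill-conditioned nature of the limited angle tomography problem*, SIAM J. Appl. Math., 43 (1983), pp. 428–448.

[3] S. Dyatlov and M. Zworski, *Mathematical Theory of Scattering Resonances*, AMS, 2019.

[4] C. Hamaker, K. T. Smith, D. C. Solmon, and S. L. Wagner, *The divergent beam x-ray transform*, Rocky Mountain J. Math., 10 (1980), pp. 253–283.

[5] D. Hohmann and H. Holzmann, *Weighted angle Radon transform: convergence rates and efficient estimation*, Statist. Sinica, 26 (2016), pp. 157–175.

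[6] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, 1990.

[7] H. Koch, A. Rüland, and M. Salo, *On instability mechanisms for inverse problems*, Ars Inven. Anal. (2021), Paper No. 7.

[8] B. F. Logan and L. A. Shepp, *Optimal reconstruction of a function from its projections*, Duke Math. J., 42 (1975), pp. 645–659.

[9] A. K. Louis, *Incomplete data problems in x-ray computerized tomography I*, Numer. Math., 48 (1986), pp. 251–262.

[10] C. A. Micchelli and T. J. Rivlin, *A survey of optimal recovery*, in Optimal Estimation in Approximation Theory, Plenum, 1977, pp. 1–54.

[11] F. Natterer, *The Mathematics of Computerized Tomography*, SIAM, 2001.

[12] F. Noo, M. Defrise, R. Clackdoyle, and H. Kudo, *Image reconstruction from fan-beam projections on less than a short scan*, Phys. Med. Biol., 47 (2002), pp. 2525–2546.

[13] V. Palamodov, *Reconstructive Integral Geometry*, Birkhäuser, 2004.

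[14] E. T. Quinto, *Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$*, SIAM J. Math. Anal., 24 (1993), pp. 1215–1225.

[15] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[16] E. Y. Sidky, C.-M. Kao, and X. Pan, *Accurate image reconstruction from few-views and limited-angle data in divergent-beam CT*, J. X-Ray Sci. Technol., 14 (2006), pp. 119–139.

[17] D. Slepian, *Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case*, Bell Syst. Tech. J., 57 (1978), pp. 1371–1430.

[18] J. D. Vaaler, *Some extremal functions in Fourier analysis*, Bull. Amer. Math. Soc., 12 (1985), pp. 183–216.

[19] C. Wang, M. Tao, J. Nagy, and Y. Lou, *Limited-angle CT reconstruction via the $L_1/L_2$ minimization*, arXiv:2006.00601, 2020.

[20] M. Zworski, *Semiclassical Analysis*, AMS, 2012.

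[21] *Sharp stability for restricted Cramér–Wold projections*, arXiv:2612.32456, 2026.
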